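# OPTIMAL RATES AND A CONDITIONAL COMPUTATIONAL BARRIER IN SPARSE PARTLY LINEAR REGRESSION WITH COVARIATE-DEPENDENT CENSORING

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask how small an effect can be estimated or detected in a partly linear accelerated failure time model when the error law is unknown and censoring depends on the covariates in an unknown way. There are $p\ge n$ linear covariates, at most $s$ of them active, and $r=s\log p/n=o(1/\log n)$. We assume a well-conditioned subgaussian design, known bounds on the error and censoring hazards over a follow-up window, and a nonparametric component smooth enough for the sparse part to be the harder nuisance. Using weights that need no censoring model, we show that the minimax rate for one coefficient is $n^{-1/2}+r$ when $p\ge s^3$. A polynomial-time version attains $n^{-1/2}+r^{(1+\gamma)/2}$ when the error hazard is Hölder of order $\gamma\in[0,1]$. If learning with errors is hard, and $s$ and $p\ge n^3$ are powers of $n$, no polynomial-time method improves this rate by a power of $n$, even for independent normal covariates. The barrier disappears when the censoring law is known.

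*Key words and phrases:* Accelerated failure time, censoring weights, learning with errors, minimax rate, variable selection.

## 1. Introduction

Let $T$ be a transformed survival time and $C$ a censoring time on the same scale. The data are $n$ independent copies of $(Y,\delta,X,Z)$, where $Y=\min(T,C)$, $\delta=I_{[T\le C]}$, $X\in\mathbb R^p$ is high dimensional, and $Z\in[0,1]^q$ has fixed dimension. We work with the model

$$T=\mu(X,Z)+\epsilon,\qquad \mu(X,Z)=X^T\beta+\eta(Z).\tag{1.1}$$

Here $\beta$ has at most $s$ nonzero entries, $\eta$ is smooth with $\int\eta=0$, and $\epsilon$ is independent of $(X,Z,C)$. The law of $\epsilon$ is unknown and includes the intercept. On the logarithmic scale this is a partly linear accelerated failure time (AFT) model.

Ma and Du (2012) proposed (1.1) for prognosis studies that record both gene expressions and clinical variables. They fitted it by an iterated Lasso with the Kaplan-Meier weights of Stute (1993), and proved sign consistency for finitely many active genes. They selected components of $\eta$ by the projection diagnostic of Gu (2004), whose theory they left open. Both selection problems lead to one question: how small an effect can a computationally feasible method tell from zero? The question is hardest when many genes have weak effects and the covariates also influence who is censored. Kaplan-Meier weights are then invalid.

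Without censoring the answer is known. The debiased Lasso (Zhang and Zhang (2014); Javanmard and Montanari (2014)) reduces the error in one coefficient from $r^{1/2}$ to $n^{-1/2}+r$, where $r=s\log p/n$. Cai and Guo (2017) showed that this is optimal. Xie and Huang (2026) found computational barriers for general linear functionals, but a single coefficient has none.

For censored data, Chai et al. (2019) developed inference in high-dimensional AFT models with Kaplan-Meier weights. Yu, Bradic, and Samworth (2021) treated the Cox model with a sparse inverse information matrix, and Okuno et al. (2026) brought debiased machine learning to partially linear AFT models. Such approaches estimate the nuisance quantities that enter a corrected score. In our setting the censoring law is an unrestricted function of $p+q$ variables, apart from a bound on its hazard, and cannot be estimated. Rank methods (Tsiatis (1990); Ying (1993); Johnson (2009)) allow such censoring, but their classical theory has fixed dimension and a smooth error density.

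We obtain three results, under the design, smoothness, and hazard conditions of Section 2.4.

(i) Censoring does not change the minimax rate. It remains $n^{-1/2}+r$ for $p\ge\max(n,s^3)$, with no censoring model, no sparsity of an inverse information matrix, and no continuity of the error hazard.

(ii) If the error hazard is Hölder of order $\gamma\in[0,1]$, a polynomial-time estimator attains $n^{-1/2}+r^{(1+\gamma)/2}$. For a Lipschitz hazard this is the minimax rate.

(iii) Under the learning with errors (LWE) assumption, with $s$ and $p\ge n^3$ powers of $n$, the exponent $(1+\gamma)/2$ is the best possible in polynomial time. At $\gamma=0$, no efficient debiasing improves on a rank Lasso by a power of $n$. In the same sense, a plug-in projection test for $\eta$ is then optimal among efficient tests.

The barrier comes from a resonance. Many weak effects jointly shift the phase of an oscillation in the failure hazard. If the censoring hazard oscillates with the same phase, an analyst who cannot recover that phase sees dependent censoring. We tune this dependence so that it imitates the effect of a covariate that has none.

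Our weights use the potential method of Blackwell (1956) and of defensive forecasting (Vovk, Takemura, and Shafer (2005)). They are related to calibrated censoring weights (Yiu and Su (2022)) and to online debiasing (Deshpande, Javanmard, and Mehrabi (2023)). Hiding a Gaussian direction in a phase is due to Bruna et al. (2021); see also Song, Zadik, and Bruna (2021). Our passage from LWE samples to normal covariates follows Gupte, Vafa, and Vaikuntanathan (2022).

Section 2 gives the estimators and their rates, and Section 3 the lower bounds. Section 4 discusses limitations. All proofs are in the Appendix.

## 2. Weighted Estimation and Variable Selection

### 2.1. Penalized rank estimation

Write $\eta=\sum_{j\ge1}b_jh_j$, where the $h_j$ are known, efficiently computable, orthonormal in $L_2[0,1]^q$, and integrate to zero. Put

$$x=(X^T,h_1(Z),\ldots,h_{n^2}(Z))^T,\qquad \theta=(\beta^T,b_1,\ldots,b_{n^2})^T.$$

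The constants $K$ and $\alpha$ below are those of Section 2.4. We fix an error probability $\zeta\in(0,1)$, and $K_1,K_2,K_3$ are sufficiently large tuning constants depending on $(K,\alpha,\zeta)$. We describe the procedure for $3n$ observations, which affects only constants.

Arrange $2n$ observations in $n$ pairs. For a candidate $\theta$, let $e=Y-x^T\theta$, and mark the second member of a pair by a prime. The initial estimate $\tilde\theta$ minimizes

$$\frac1n\sum_{\rm pairs}\{\delta(e'-e)_++\delta'(e-e')_+\}+K_1\sqrt{\frac{\log p}{n}}\,\|\beta\|_1\tag{2.1}$$

subject to $\sum_j j^{2\alpha}b_j^2\le K^2$. This is a paired form of the convex Gehan criterion (Fygenson and Ritov (1994)). Denote the resulting components by $\tilde\beta$ and $\tilde\eta$. Index the remaining observations by $i=1,\ldots,n$, and set $e_i=Y_i-x_i^T\tilde\theta$.

### 2.2. Weights without a censoring model

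Let $H=\int_{-\infty}^1 6K(1+t^2)^{-1}dt$ and $m=n^2$. Choose $-\infty=t_0<\cdots<t_m=1$ to divide this integral into equal parts. Define

$$W_{i0}=1,\qquad W_{il}=W_{i,l-1}\exp(H\chi_{il}/m)\,I_{[e_i>t_l]},\tag{2.2}$$

where $\chi_{il}\in\{0,1\}$ is chosen at time $t_{l-1}$. For an $n\times m$ array $g$, put

$$M_l(g)=\sum_{k\le l}\sum_i g_{ik}(W_{ik}-W_{i,k-1}),\qquad \|g\|_*^2=\sum_i\max_l g_{il}^2.$$

A vector in $\mathbb R^n$ is regarded as an array that is constant in $l$.

With the true inverse probability weights, every $M_l(g)$ would be a martingale. We choose the $\chi_{il}$ to imitate this for a finite family $\mathcal G$ of nonzero arrays, with positive masses $\pi_g$ of total at most one. Let $L_g=\log\{2/(\zeta\pi_g)\}$. Obtain $\bar g$ from $g$ by zeroing each row with $\max_l|g_{il}|>\|g\|_*/\sqrt{L_g}$, and then multiplying by $e^{-H}\sqrt{L_g}/\|g\|_*$. Set $\chi_{il}=1$ exactly when

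$$\Gamma_{il}\equiv\sum_{g\in\mathcal G}\pi_g\,e^{-K_2L_g(l-1)/m}\sinh\{M_{l-1}(\bar g)\}\,\bar g_{il}<0.\tag{2.3}$$

The final weight is $w_i=\delta_iW_{i,l-1}/n$ if $t_{l-1}<e_i\le t_l$, and $w_i=0$ if $e_i>1$.

### 2.3. The corrected estimate

Fix a nonincreasing, piecewise polynomial $C^3$ function $\varphi$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. For a cumulative hazard $\Lambda$, $t\le1$, and $|d|\le1$, let

$$J_\Lambda(t,d)=\int_t^1\varphi(y)\,d\Lambda(y-d)=-\varphi(t)\Lambda(t-d)-\int_t^1\varphi'(y)\Lambda(y-d)\,dy.\tag{2.4}$$

Let $\mathcal J\subset\{1,\ldots,p+n\}$ index the coordinates of interest, and put $\rho=\{\log(2|\mathcal J|)/n\}^{1/2}$.

(S1) For each $j\in\mathcal J$, use the covariates and linear programming to find $v_j=(v_{ij})_i$ with

$$\max_i|v_{ij}|\le K_3,\qquad \Big|\frac1n\sum_iv_{ij}\Big|\le K_3\rho,\qquad \Big\|\frac1n\sum_iv_{ij}x_i-\mathbf 1_j\Big\|_\infty\le K_3\sqrt{\frac{\log p}{n}},$$

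where $\mathbf 1_j$ is the $j$th unit vector.

(S2) Compute the weights from a family $\mathcal G$ with three parts, each having mass $1/3$ spread evenly. The first is the vector of ones. The second is $\{v_j:j\in\mathcal J\}$. The third has two versions.

- *Fast version.* Take the vectors $(v_{ij}x_{ik})_i$ for $j\in\mathcal J$ and $k\le p+n^2$.
- *Exhaustive version.* Let $\tau=n^{-1/2}+r$. Let $\theta'$ range over a minimal Euclidean $\tau$-net of the parameters satisfying (A1) and $\|\beta'-\tilde\beta\|\le1$. Let $\Lambda'$ range over a minimal uniform $\tau$-net of the cumulative hazards on $(-\infty,2]$ allowed by (A3). Take the arrays $v_{ij}\{J_{\Lambda'}(t_l,\Delta_i')-J_{\Lambda'}(t_l,0)\}$ for $j\in\mathcal J$, where $\Delta_i'$ is $x_i^T(\theta'-\tilde\theta)$ clipped to $[-1,1]$.

(S3) Set

$$\hat\theta_j=\tilde\theta_j+\frac{\sum_iw_iv_{ij}\varphi(e_i)}{\sum_iw_i\varphi'(e_i)}.\tag{2.5}$$

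If a step is undefined, return $\tilde\theta_j$. The fast version takes time polynomial in $n$ and $p$.

### 2.4. Asymptotic properties

Fix $\alpha\ge1$, $\gamma\in[0,1]$, and a constant $K$ exceeding a suitable absolute constant. We use the following conditions.

(A1) $\beta$ has at most $s$ nonzero entries, $\sum_jj^{2\alpha}b_j^2\le K^2$, and $\sup_j\|h_j\|_\infty\le K$.

(A2) For every unit vector $u$, the subgaussian norm of $u^TX$ is at most $K$, and $E\,{\rm var}(u^TX\mid Z)\ge1/K$. The density of $Z$ lies in $[1/K,K]$.

(A3) The error has a density. Its hazard satisfies $\lambda(t)\le K/(1+t^2)$ for $t\le2$, and $\lambda\ge1/K$ on $[0,1]$.

(A4) Given $(X,Z)$, the variable $C-\mu(X,Z)$ has a hazard bounded by $K/(1+t^2)$ on $(-\infty,2]$. The value $C=\infty$ is allowed.

(A5) If $\gamma>0$, then $|\lambda(t)-\lambda(t')|\le K|t-t'|^\gamma/(1+t^2)$ for $t-1\le t'\le t\le2$.

Let $\mathcal P_\gamma$ be the class of laws satisfying (1.1) and (A1)–(A5). For $\gamma=0$ the inequality in (A5) follows from (A3), with $3K$ in place of $K$. The dimensions are assumed to satisfy

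$$p\ge n,\qquad s\ge n^{1/(2\alpha+1)},\qquad r\log n\to0.\tag{2.6}$$

Since $s$ is only an upper bound, a sparser model is covered by increasing $s$ to meet (2.6). Conditions (A3) and (A4) specify a residual window in which failures occur and which every subject has a chance of passing through. Beyond that window, follow-up may stop completely. The censoring hazard need not be continuous in time or in any covariate.

We write $\lesssim$ for an inequality up to a constant depending only on $(K,\alpha,\zeta)$ and $\varphi$.

#### 2.4.1. The initial estimate

**Theorem 1.** *Assume* (2.6). *For large $n$ and every law in $\mathcal P_0$, with probability at least $1-\zeta$,*

$$\|\tilde\beta-\beta\|+\|\tilde\eta-\eta\|_{L_2}\lesssim\sqrt r,\qquad \|\tilde\theta-\theta\|_1\lesssim\sqrt{sr}.$$

These are the usual Lasso rates, and the proof follows the convexity argument of van de Geer (2008).

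#### 2.4.2. The corrected estimate

Let $\Delta_i=\mu(X_i,Z_i)-x_i^T\tilde\theta$. Let $\mathcal F_0$ be generated by the initial sample and all covariates.

**Lemma 1.** *Suppose* (A3) *and* (A4) *hold, $n$ is large, and $\mathcal G$ and its masses are $\mathcal F_0$-measurable. On the event $\max_i|\Delta_i|\le1$, with conditional probability at least $1-\zeta$,*

$$\max_l|M_l(g)|\lesssim\|g\|_*\sqrt{L_g}\qquad\text{for all }g\in\mathcal G.$$

Thus the statistical cost of a family is logarithmic in its size, while its computational cost is linear.

**Theorem 2.** *Assume* (2.6). *For large $n$, each of the following holds with probability at least $1-\zeta$.*

(a) *For every law in $\mathcal P_0$, the exhaustive version satisfies $\max_{j\in\mathcal J}|\hat\theta_j-\theta_j|\lesssim\rho+r$.*

(b) *For every law in $\mathcal P_\gamma$, the fast version satisfies $\max_{j\in\mathcal J}|\hat\theta_j-\theta_j|\lesssim\rho+r^{(1+\gamma)/2}$.*

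(c) *If the conditional survival function of $C$ given $(X,Z)$ can be evaluated, a polynomial-time estimator satisfies the bound in* (a) *for every law in $\mathcal P_0$.*

For one coefficient, $\rho\asymp n^{-1/2}$. For variable selection, take $\mathcal J=\{1,\ldots,p\}$ and keep the coordinates whose estimates exceed the error bound in magnitude. With probability at least $1-\zeta$, this keeps no inactive covariate and keeps every effect larger than twice the bound. The remaining effects may be arbitrarily weak.

## 3. Limits of Estimation and Selection

In this section $\theta_*$ is either $\beta_1$ or $b_j$ for a fixed $j$. The corresponding covariate, $X_1$ or $h_j(Z)$, is denoted by $x_*$.

### 3.1. Unrestricted procedures

**Theorem 3.** *Assume* (2.6) *and $p\ge s^3$. There is $c>0$ such that, for large $n$, every estimator satisfies*

$$\sup_{\mathcal P_1}P\{|\hat\theta_*-\theta_*|\ge c(n^{-1/2}+r)\}\ge1/3,$$

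*even if the supremum is restricted to uncensored laws.*

This is essentially the bound of Cai and Guo (2017). We include a proof to cover our class and both kinds of target. Since $\mathcal P_1\subset\mathcal P_\gamma\subset\mathcal P_0$, Theorems 2(a) and 3 give the minimax rate for every $\gamma$.

### 3.2. Polynomial-time procedures

An LWE sample with modulus $N$ and secret $u\in\{0,1\}^d$ is a pair $(\mathbf a,y)$. The vector $\mathbf a$ is uniform on $\mathbb Z_N^d$, and $y=\mathbf a^Tu+\varepsilon \bmod N$ for independent integer noise $\varepsilon$. The secret is uniform and shared by all samples.

(L) For every $c>0$ there are a polynomially bounded modulus $N\ge d^c$ and a noise law with $P(|\varepsilon|>Nd^{-c})\le d^{-2c}$ for which the following holds. No randomized polynomial-time algorithm distinguishes $\lceil d^c\rceil$ LWE samples from uniform samples with advantage bounded away from zero.

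Assumption (L) holds unless standard worst-case lattice problems can be approximated within a polynomial factor in quantum polynomial time (Regev (2009); Brakerski et al. (2013); Micciancio (2018)). As in Ma and Wu (2015), algorithms receive real data rounded to polynomially many digits.

**Theorem 4.** *Assume* (L). *Let $s=\lceil n^a\rceil$ and $p=\lceil n^{a'}\rceil$, with rational $0<a<1$ and $a'\ge3$. Fix $\gamma\in[0,1]$ and $\nu>0$. No randomized polynomial-time test of*

$$\theta_*=0\qquad\text{against}\qquad\theta_*\ge n^{-\nu}r^{(1+\gamma)/2}$$

*has both error probabilities at most $1/3$, uniformly over $\mathcal P_\gamma$, for all large $n$. This remains true if it is known that $X\sim N(0,I_p)$ and that $Z$ is uniform and independent of $X$.*

An estimator yields a test by thresholding, so the bound also applies to estimation. Table 1 collects the results.

**Table 1.** Optimal rates for one coefficient in the setting of Theorem 4, with $a\ge1/(2\alpha+1)$. The last two polynomial-time rates are optimal under (L), up to arbitrarily small powers of $n$.

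| Censoring law | Error hazard | Unrestricted | Polynomial time |
|---|---|---|---|
| known | bounded | $n^{-1/2}+r$ | $n^{-1/2}+r$ |
| unknown | Lipschitz | $n^{-1/2}+r$ | $n^{-1/2}+r$ |
| unknown | Hölder of order $\gamma$ | $n^{-1/2}+r$ | $n^{-1/2}+r^{(1+\gamma)/2}$ |
| unknown | bounded | $n^{-1/2}+r$ | $r^{1/2}$ |

In this range, root-$n$ estimation is possible exactly when $a<1/2$. With unknown censoring, it is possible in polynomial time when $a<\gamma/(1+\gamma)$. Under (L), it is impossible in polynomial time when $a>\gamma/(1+\gamma)$.

### 3.3. Selection for the nonparametric component

Fix a nonempty set $\mathcal I$ of indices with efficiently decidable membership, and consider the reduced model in which $b_j=0$ for all $j\in\mathcal I$. Both $\mathcal I$ and its complement may be infinite, as when an additive component or an interaction is dropped. The distance from $\eta$ to its projection on the reduced model is $d_{\mathcal I}(\eta)=(\sum_{j\in\mathcal I}b_j^2)^{1/2}$.

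**Corollary 1.** *Assume* (2.6). *For a large constant $K_4$ and large $n$, the rule $d_{\mathcal I}(\tilde\eta)>K_4\sqrt r$ tests the reduced model against $d_{\mathcal I}(\eta)>2K_4\sqrt r$ with both errors at most $\zeta$ over $\mathcal P_0$. Under the conditions of Theorem 4, no polynomial-time test has both errors at most $1/3$ over $\mathcal P_0$, for all large $n$, at separation $n^{-\nu}\sqrt r$.*

This follows from Theorem 1 and from Theorem 4 with $\gamma=0$. The statistic $d_{\mathcal I}^2(\tilde\eta)/2$ is the numerator of the projection diagnostic, computed with Lebesgue measure from a rank fit. Its threshold must shrink with $r$.

## 4. Discussion

Robins and Ritov (1997) showed that knowledge of a missingness mechanism can change what is estimable. In (1.1), knowledge of the censoring law leaves the minimax rate unchanged but, under (L), changes the rate attainable in polynomial time. Smoothness of the error hazard plays the same role.

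The results are worst-case statements. The difficult laws vary with $n$, have rapidly oscillating hazards, and contain many coefficients of size $n^{-1/2}$. They do not contradict selection theorems in which every nonzero effect is strong. Our procedures use $s$, $K$, $\alpha$, and the follow-up window, and their constants have not been optimized.

We give error bounds and no limit distribution. We also have not determined the unrestricted minimax rate for the test in Section 3.3, or the gain available when the censoring hazard is smooth in time.

## Appendix

Throughout, $n$ is large. The upper bounds exclude a bounded number of events, each of probability at most $\zeta$. Replacing $\zeta$ by a fixed fraction of itself gives the stated probabilities.

### A.1. Two facts about the design

Write $u=(u',u'')$, so that $x^Tu=X^Tu'+f(Z)$ with $f=\sum_ju_j''h_j$. For every real $u_0$,

$${\rm var}(x^Tu)\asymp E(x^Tu)^2\asymp\|u\|^2,\qquad \|u\|_\infty\lesssim E|u_0+x^Tu|.\tag{A.1}$$

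Indeed, (A2) gives $\|u'\|^2\lesssim{\rm var}(x^Tu)$. Since $\int f=0$,

$$\|u''\|^2\le\int\{f-Ef(Z)\}^2\le K\,{\rm var}f(Z)\lesssim{\rm var}(x^Tu)+\|u'\|^2.$$

The upper bound on $E(x^Tu)^2$ is immediate, which proves the first assertion.

Next, $U=\{X-E(X\mid Z)\}^Tu'$ has $EU^2\gtrsim\|u'\|^2$ and $EU^4\lesssim\|u'\|^4$. Hölder's inequality gives $\|u'\|\lesssim E|U|\le2E|u_0+x^Tu|$. Finally,

$$|u_j''|=\Big|\int h_j(u_0+f)\Big|\lesssim E|u_0+f(Z)|\lesssim E|u_0+x^Tu|+\|u'\|.$$

This proves the second assertion.

### A.2. Proof of Theorem 1

Condition on the covariates of one pair. Let $e$ and $e'$ be its residuals at the true $\mu$. For a candidate regression function, let $D$ be its error at the first member minus its error at the second. The expected loss increment is a convex function of $D$, with derivative

$$P(\delta=1,\ e<e'+D)-P(\delta'=1,\ e'<e-D).$$

At $D=0$, the first term is the probability that $\epsilon$ is the smallest of $\epsilon$, $\epsilon'$, and the two residual censoring times. The second is the same probability for $\epsilon'$. These are equal.

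For $D>0$, the derivative is therefore at least $P(\delta=\delta'=1,\ 0\le\epsilon-\epsilon'<D)$. Restricting both errors to $[0,1]$ and using (A3) and (A4), this is $\gtrsim\min(D,1)$. The case $D<0$ is symmetric. Hence the conditional excess risk is $\gtrsim\min(D^2,|D|)$.

The sieve error obeys $|\mu-x^T\theta|\le K\sum_{j>n^2}|b_j|\lesssim1/n$. Since the loss is Lipschitz, this error changes it by $O(1/n)$.

Let $R=K'\sqrt r$ with a constant $K'\ge1$. Let $\mathcal B$ consist of the $u$ for which $\theta+u$ is feasible, $\|u\|\le R$, and $\|u'\|_1\le4\sqrt sR$. Put $k=\lceil r^{-1/(2\alpha)}\rceil$, which is at most $s$ by (2.6). On $\mathcal B$,

$$\|u''\|_1\lesssim\sqrt kR+k^{1/2-\alpha}\lesssim\sqrt kR=o(1),\qquad \|u\|_1\lesssim\sqrt sR.\tag{A.2}$$

Take $D=(x-x')^Tu$. Its nonparametric part is uniformly $o(1)$ by (A.2), so

$$E(D^2;|D|>1)\lesssim E\{(X-X')^Tu'\}^4\lesssim\|u\|^4.$$

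By (A.1), the risk increment from $\theta$ to $\theta+u$ is thus at least $c\|u\|^2-O(1/n)$, with $c>0$ independent of $K'$.

By symmetrization, contraction, and the subgaussian maximal inequality, the centered empirical increment has expected supremum over $\mathcal B$ at most of order $\sqrt sR\sqrt{\log p/n}=R\sqrt r$. Choose $K_1$, independently of $K'$, so that this supremum and the $O(1/n)$ terms total at most $K_1R\sqrt r$ with probability $1-\zeta$.

We have $\|\beta\|_1-\|\beta+u'\|_1\le2\sqrt sR-\|u'\|_1$. Hence any $u\in\mathcal B$ whose objective is at most that of $\theta$ plus $1/n$ satisfies

$$c\|u\|^2+K_1\sqrt{\log p/n}\,\|u'\|_1\le3K_1R\sqrt r.$$

This excludes $\|u'\|_1=4\sqrt sR$. It also excludes $\|u\|=R$ once $K'>3K_1/c$. If $\tilde\theta-\theta$ were outside $\mathcal B$, convexity would produce such a boundary point on the segment from $\theta$ to $\tilde\theta$. So $\tilde\theta-\theta\in\mathcal B$, and the theorem follows. The argument also shows that solving (2.1) to accuracy $1/n$ suffices. ∎

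### A.3. Proof of Lemma 1

Let $\mathcal F_l$ add to $\mathcal F_0$ the outcomes of the subjects with $e_i\le t_l$. Since $|\Delta_i|\le1$, the hazard of $e_i$ is at most $6K/(1+t^2)$ for $t\le1$. Given $\mathcal F_{l-1}$, the subjects still at risk therefore pass $t_l$ independently, each with probability at least $e^{-H/m}$.

Write $dW_{il}=W_{il}-W_{i,l-1}$ and $d_{il}=E(dW_{il}\mid\mathcal F_{l-1})$. Then $d_{il}\ge0$ if $\chi_{il}=1$, and $d_{il}\le0$ otherwise. By (2.3), $\Gamma_{il}d_{il}\le0$. Moreover,

$$0\le W_{il}\le e^H,\qquad \sum_l|dW_{il}|\le2e^H,\qquad |d_{il}|+E(dW_{il}^2\mid\mathcal F_{l-1})\lesssim1/m.\tag{A.3}$$

By construction, $|\bar g_{il}\,dW_{il}|\le1$ and $\|\bar g\|_*^2\le L_g$. The sum $y=\sum_i\bar g_{il}d_{il}$ satisfies $|y|\lesssim n/m$, hence $|y|\le1/2$. It also satisfies $y^2\lesssim nL_g/m^2\le L_g/m$. Using conditional independence and $e^z\le1+z+z^2$ for $|z|\le1$, we get, for large $K_2$,

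$$e^{-K_2L_g/m}\,E\Big\{\exp\Big(\pm\sum_i\bar g_{il}\,dW_{il}\Big)\Bigm|\mathcal F_{l-1}\Big\}\le e^{\pm y-y^2}\le1\pm y.$$

Consequently $\Psi_l=\sum_g\pi_ge^{-K_2L_gl/m}\cosh M_l(\bar g)$ obeys

$$E(\Psi_l\mid\mathcal F_{l-1})\le\Psi_{l-1}+\sum_i\Gamma_{il}d_{il}\le\Psi_{l-1}.$$

Since $\Psi_0\le1$, the maximal inequality for nonnegative supermartingales gives $\max_l\Psi_l\le1/\zeta$ with probability at least $1-\zeta$. On that event, $|M_l(\bar g)|\le(K_2+1)L_g$ for all $g$ and $l$. Undoing the scaling bounds the contribution of the retained rows by a constant times $\|g\|_*\sqrt{L_g}$.

The maxima of the zeroed rows sum to at most $\|g\|_*\sqrt{L_g}$. By (A.3), these rows contribute at most $2e^H\|g\|_*\sqrt{L_g}$. ∎

### A.4. Proof of Theorem 2

*Preliminaries.* By (A.1), the map $u_0+x^Tu\mapsto u_j$ is a bounded linear functional on a subspace of $L_1$. The Hahn-Banach theorem gives a function $v_j^*(X,Z)$ with $|v_j^*|\lesssim1$, $Ev_j^*=0$, and $E(v_j^*x)=\mathbf 1_j$. By subgaussian tail bounds and a union bound, the values $v_j^*(X_i,Z_i)$ are feasible in (S1) for all $j\in\mathcal J$, with probability $1-\zeta$.

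Put $u=\theta-\tilde\theta$, so that $\Delta_i=x_i^Tu+O(1/n)$. The vector $u$ is independent of the second sample. By Theorem 1, (A.2), and $r\log n\to0$, we may also assume

$$\max_i|\Delta_i|\le1,\qquad \frac1n\sum_i\Delta_i^2\lesssim r,\qquad \max_k\frac1n\sum_ix_{ik}^2\lesssim1.$$

These events belong to $\mathcal F_0$. Step (S1) and $\|u\|_1\lesssim\sqrt{sr}$ give

$$\frac1n\sum_iv_{ij}\Delta_i=u_j+O(r).\tag{A.4}$$

*An expansion.* Let $\Lambda$ be the true cumulative hazard and $J=J_\Lambda$. By (2.4) and (A3), $J_\Lambda(t,d)$ is Lipschitz in $d$, and in $\Lambda$ for the uniform norm, uniformly in $t$.

Put $\xi_{il}=\delta_i\varphi(e_i)I_{[t_{l-1}<e_i\le t_l]}$. Subject $i$ has failure hazard $\lambda(t-\Delta_i)$. So, on $\{e_i>t_{l-1}\}$,

$$E(\xi_{il}\mid\mathcal F_{l-1})=J(t_{l-1},\Delta_i)-J(t_l,\Delta_i)+O(m^{-2}).$$

The numerator of (2.5) is $n^{-1}\sum_{i,l}v_{ij}W_{i,l-1}\xi_{il}$. The terms of this sum are bounded, conditionally independent over $i$, and have conditional variance $O(1/m)$. By Bernstein's argument, replacing them by their conditional means costs $O(\rho)$, simultaneously over $j\in\mathcal J$. Summation by parts, with $W_{i0}=1$ and $J(1,\cdot)=0$, yields

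$$\sum_iw_iv_{ij}\varphi(e_i)=\frac1n\sum_iv_{ij}J(-\infty,\Delta_i)+\frac1nM_m\big(v_{ij}J(t_l,\Delta_i)\big)+O(\rho).\tag{A.5}$$

Although $\lambda$ may be rough, the function $J(-\infty,d)=\int\varphi(t+d)\lambda(t)dt$ is smooth. It equals $J(-\infty,0)+\kappa d+O(d^2)$, where $\kappa=\int\varphi'\lambda\le-1/K$. By (S1) and (A.4), the first term on the right of (A.5) is $\kappa u_j+O(\rho+r)$.

For a vector $z$ and a function $\psi$ with $\psi(1)=0$, summation by parts also gives

$$|M_m(z_i\psi(t_l))|\le{\rm TV}(\psi)\max_l|M_l(z)|,\tag{A.6}$$

where TV is total variation on $(-\infty,1]$. Since ${\rm TV}\{J(\cdot,0)\}\lesssim1$, Lemma 1 shows that $n^{-1}M_m(v_{ij}J(t_l,0))=O(\rho)$. Thus the numerator is

$$\kappa u_j+E_j+O(\rho+r),\qquad E_j=\frac1nM_m(g^j),\qquad g^j_{il}=v_{ij}\{J(t_l,\Delta_i)-J(t_l,0)\}.$$

For the denominator, derive (A.5) with $\varphi'$ in place of $\varphi$ and ones in place of $v_j$. Its first term is $\kappa+O(\sqrt r)$. In its second term, replacing $\Delta_i$ by zero costs $O(n^{-1}\sum|\Delta_i|)=O(\sqrt r)$ by (A.3). What remains is $O(n^{-1/2})$ by (A.6) and Lemma 1. The denominator is therefore $\kappa+O(\sqrt r)$. Since $|u_j|\lesssim\sqrt r$,

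$$|\hat\theta_j-\theta_j|\lesssim\rho+r+|E_j|.\tag{A.7}$$

*Part (a).* The net for $\beta$ has logarithmic size $O(s\log p)$, and the net for the ellipsoid has logarithmic size $O(\tau^{-1/\alpha})$. The cumulative hazards are uniformly Lipschitz functions of $\arctan t$, so their net has logarithmic size $O(1/\tau)$. Hence $L_g\lesssim nr+1/\tau$ for the third part of $\mathcal G$.

Let $\theta'$ and $\Lambda'$ be the net points nearest the truth, and let $g$ be the corresponding array for coordinate $j$. These points do not depend on the second sample. With probability $1-\zeta$, therefore, $n^{-1}\sum_i(\Delta_i-\Delta_i')^2\lesssim\tau^2$.

The entries in row $i$ of $g^j-g$ are $O(\tau+|\Delta_i-\Delta_i'|)$. By (A.3), $n^{-1}|M_m(g^j-g)|\lesssim\tau$. Also $\|g\|_*^2\lesssim\sum_i\Delta_i'^2\lesssim nr$. Lemma 1 and $r\le\tau$ now give

$$|E_j|\lesssim\tau+\sqrt r\,\Big(r+\frac1{n\tau}\Big)^{1/2}\lesssim n^{-1/2}+r.$$

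Substitution in (A.7) proves (a).

*Part (b).* Let $\bar\lambda(t)$ be the average of $\lambda$ over $[t-\sqrt r,t]$. By (A5), ${\rm TV}(\bar\lambda)\lesssim r^{(\gamma-1)/2}$, and

$$\Lambda(t-d)=\Lambda(t)-d\bar\lambda(t)+O\{|d|(|d|+\sqrt r)^\gamma\}.$$

By (2.4), $J(t,d)-J(t,0)$ equals $d\,\psi(t)$ plus a remainder of the same order, where $\psi(t)=\varphi(t)\bar\lambda(t)+\int_t^1\varphi'\bar\lambda$. By (A.3) and Jensen's inequality, the remainder contributes $O(r^{(1+\gamma)/2})$ to $E_j$.

We have $\psi(1)=0$ and $\psi'=\varphi\bar\lambda'$, so ${\rm TV}(\psi)\lesssim r^{(\gamma-1)/2}$. Lemma 1, applied to the vectors $(v_{ij}x_{ik})_i$, gives

$$\frac1n\max_l|M_l(v_{ij}\Delta_i)|\lesssim\|u\|_1\sqrt{\frac{\log p}{n}}+\frac1n\lesssim r.$$

By (A.6), the linear term also contributes $O(r^{(1+\gamma)/2})$. This proves (b).

*Part (c).* The function $G_i(t)=P(C_i-x_i^T\tilde\theta>t\mid\mathcal F_0)$ can now be evaluated, and is bounded away from zero on $[0,1]$. Draw independent uniform variables $U_i$ on $[0,1]$. For $\psi=\varphi'$ or $\varphi''$, put

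$$\xi_i(\psi)=\psi(U_i)I_{[e_i>U_i]}/G_i(U_i).$$

Given $\mathcal F_0$, these variables are bounded and independent over $i$, with means $\int\psi(t+\Delta_i)S(t)dt$. Here $S$ is the survival function of $\epsilon$.

Let $\kappa'=\int\varphi''S=\int\varphi'\lambda S$, which is bounded away from zero. Taylor's formula, Hoeffding's inequality, and (A.4) give

$$\frac1n\sum_iv_{ij}\xi_i(\varphi')=\kappa'u_j+O(\rho+r),\qquad \frac1n\sum_i\xi_i(\varphi'')=\kappa'+O(\sqrt r).$$

Adding their ratio to $\tilde\theta_j$ proves (c). ∎

### A.5. Proof of Theorem 3

Both lower bounds use the following second-moment calculation.

**Lemma 2.** *Under $Q$, let $\Xi\sim N(0,I_{p_0})$ be independent of $O$. For a set $B$ of $k$ coordinates, put $U_B=k^{-1/2}\sum_{j\in B}\Xi_j$ and $dP_B/dQ=L(U_B,O)$. Suppose that $E_Q(L\mid O)=1$ and $E_Q(L-1)^2\le c_0k/n$. If $k^2e^{c_0}/p_0\to0$, the average of $P_B^n$ over all such $B$ is within $o(1)$ of $Q^n$ in total variation.*

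*Proof.* The correlation of $U_B$ and $U_{B'}$ is $|B\cap B'|/k$. Expanding $L(\cdot,O)$ in Hermite polynomials gives

$$E_Q\{L(U_B,O)L(U_{B'},O)\}\le1+c_0|B\cap B'|/n.$$

The second moment of the mixture likelihood ratio is thus at most $Ee^{c_0|B\cap B'|}$, for independent uniform $B$ and $B'$. Comparing the hypergeometric law with the binomial bounds this by $\exp(k^2e^{c_0}/p_0)\to1$. ∎

Now take $C=\infty$, and let $X^0\sim N(0,I_p)$, $Z$ uniform, and $\epsilon\sim N(0,1)$ be independent. The $n^{-1/2}$ term follows by taking $X=X^0$ and comparing $T=\epsilon$ with $T=cn^{-1/2}x_*+\epsilon$.

For the other term, let $w^2=cr$ with $c$ small. For $B\subset\{2,\ldots,p\}$ of size $s$, with indicator vector $\mathbf 1_B$, define $P_B$ by

$$X=X^0+wx_*\mathbf 1_B/\sqrt s,\qquad T=wU_B+\epsilon,\qquad U_B=X^T\mathbf 1_B/\sqrt s.$$

This law is in $\mathcal P_1$ and has $\theta_*=0$.

Let $Q$ give $O=(X_1,Z,T)$ the same distribution, with the other coordinates of $X$ standard normal and independent of $O$. Under $Q$, $T=w^2x_*+N(0,1+w^2)$. So $Q\in\mathcal P_1$, with $\theta_*=w^2$.

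Under $P_B$, the law of $U_B$ given $O$ is normal with variance $v=(1+w^2)^{-1}$ and mean $wv(x_*+T)$. Therefore

$$E_QL^2=\{v(2-v)\}^{-1/2}E\exp\{w^2v^2(x_*+T)^2/(2-v)\}=1+O(w^2).$$

For small $c$, Lemma 2 applies with $c_0=(\log p)/6$, because $p\ge s^3$. No test can then separate $\theta_*=0$ from $\theta_*=cr$ with total error bounded away from one. The theorem follows. ∎

### A.6. Proof of Theorem 4

Take a rational $0<\nu'\le\min(\nu,a)/2$, and set

$$d=\lceil n^{\nu'}\rceil,\quad k=\lfloor s/d\rfloor,\quad \omega=2\pi\sqrt{n/k}\,\log n,\quad A=\frac{\omega^{-\gamma}}4,\quad \tau=\frac{A}{\omega\log^4n}.$$

Then $\tau\gtrsim(s/n)^{(1+\gamma)/2}/(d\log^6n)$, so eventually $\tau\ge n^{-\nu}r^{(1+\gamma)/2}$. We convert LWE samples into data with $\theta_*=0$, and uniform samples into data with $\theta_*=\tau$.

*Step 1. Failure and censoring laws.* Let $F_\sigma$, $f_\sigma$, $S_\sigma$, and $\lambda_\sigma$ be the distribution function, density, survival function, and hazard of a standard logistic variable plus independent $N(0,\sigma^2)$ noise, where $\sigma\le1$. The inequalities $|f_\sigma'|,|f_\sigma''|\le f_\sigma\le S_\sigma$ hold at $\sigma=0$ and are preserved by convolution. Hence the first two derivatives of $\log\lambda_\sigma$ are uniformly bounded. Also $f_\sigma(t)\lesssim e^{-|t|}$.

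For a shift $V$ and a phase $\Phi$, define

$$F(t\mid V,\Phi)=F_0(t-V)+\frac A\omega f_0(t-V)\sin(\omega t-\Phi).\tag{A.8}$$

Its derivative in $t$ is

$$f(t\mid V,\Phi)=f_0(t-V)\{1+A\cos(\omega t-\Phi)\}+\frac A\omega f_0'(t-V)\sin(\omega t-\Phi).$$

This lies between $f_0(t-V)/2$ and $3f_0(t-V)/2$. So (A.8) is a distribution function, and $|\partial_V\log f|\le3$.

From now on, let $\sigma^2=dk/n$. Let $\psi$ be a smooth cutoff that equals one on $[-3,3]$ and zero outside $[-4,4]$. Define

$$D(t)=\frac2A\,\psi\Big(\frac t{\log n}\Big)\Big\{\frac{\lambda_\sigma(t-\tau x_*)}{\lambda_\sigma(t)}-1\Big\}I_{[|x_*|\le\log n]}.$$

Then $|D|+|D'|\lesssim\tau\log n/A=1/(\omega\log^3n)$.

Let $G_0$ be the standard Cauchy survival function and $\lambda_G$ its hazard. Put

$$G(t\mid\Phi,x_*)=G_0(t)\{1+D(t)\cos(\omega t-\Phi)\}.\tag{A.9}$$

The function $-\partial_t\log G$ differs from $\lambda_G$ by $O(\log^{-3}n)$, and only on $|t|\le4\log n$. On that interval $\lambda_G\gtrsim\log^{-2}n$. Thus $G$ is a survival function, with hazard between $\lambda_G/2$ and $2\lambda_G$.

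The derivatives in $\Phi$ of the densities in (A.8) and (A.9) are bounded by constant multiples of $f_0(t-V)$ and $-G_0'(t)$, respectively. Both laws are therefore Lipschitz in $\Phi$ in total variation.

*Step 2. The reduction.* Apply (L) with $c$ so large that $d^c\ge n^4$, and take $n$ input pairs. Choose at random $d$ disjoint blocks $B_1,\ldots,B_d\subset\{2,\ldots,p\}$, each of size $k$. Use the same blocks for all pairs, and process each pair $(\mathbf a,y)$ as follows.

1. Add independent uniform $[0,1)$ variables to all entries and divide by $N$, obtaining $(\mathbf a',y')\in[0,1)^{d+1}$. Set $\Phi=2\pi y'$.
2. For $l\le d$, draw $\xi_l$ from the standard normal law conditioned on $\xi_l\log n\equiv a_l'\pmod 1$.
3. Draw $X$ from $N(0,I_p)$ conditioned on $k^{-1/2}\sum_{j\in B_l}X_j=\xi_l$ for all $l$. Draw $Z$ uniformly.
4. Put $V=n^{-1/2}\sum_l\sum_{j\in B_l}X_j$. Draw $T$ and $C$ independently from (A.8) and (A.9). Output $(Y,\delta,X,Z)$.

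All these laws are explicit. Their rounded versions can be sampled in polynomial time with total variation error $o(1/n)$.

By Poisson summation, a standard normal variable times $\log n$, reduced modulo one, has density $1+O(e^{-2\pi^2\log^2n})$. At a total cost of $o(1)$, we may therefore treat the vectors $X$ as exactly standard normal, independent of the blocks and the secret.

*Step 3. Weak shifts can be averaged out.* Suppose that the remaining variables $O$ depend on a collection of at least $p/2$ standard normal coordinates only through an additive part $n^{-1/2}\sum_{j\in B}X_j$ of the shift in (A.8). Suppose also that $B$ is a uniform subset of this collection, of a given size at most $s$.

Take $Q$ in Lemma 2 to be the product of the marginal laws of this collection and of $O$. By Step 1, $|\partial_U\log L|\le3\sqrt{|B|/n}$. The Gaussian Poincaré inequality gives

$${\rm var}_Q(L\mid O)\le\frac{9|B|}{n}\{1+{\rm var}_Q(L\mid O)\},$$

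so $E_Q(L-1)^2\le18|B|/n$. Since $s^2/p\to0$, Lemma 2 applies. At a total cost of $o(1)$, we may replace this part of the shift by unobserved $N(0,|B|/n)$ noise, drawn independently for each subject.

*Step 4. LWE input gives $\theta_*=0$.* Let $\beta_j=n^{-1/2}$ on the blocks with $u_l=1$, and $\beta_j=0$ elsewhere. This vector has at most $s$ nonzero entries, and

$$\omega X^T\beta=2\pi\log n\sum_lu_l\xi_l\equiv2\pi u^T\mathbf a'\pmod{2\pi}.$$

With probability tending to one, $\Phi$ is within $O(n^{-3})$ of this phase for every subject. By Step 1, we may replace $\Phi$ by $\omega X^T\beta$ at a total cost of $o(1)$.

Condition on $u$ and on the blocks with $u_l=1$. The union of the other blocks is a uniform subset of the remaining coordinates in $\{2,\ldots,p\}$, and it enters only through $V-X^T\beta$. Step 3 replaces that term by independent normal noise, of variance $\sigma_0^2$, say. Averaging (A.8) over this noise gives $T=X^T\beta+\epsilon$, where $\epsilon$ is independent of $(X,Z,C)$ and has distribution function

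$$F_{\sigma_0}(t)+\frac A\omega f_{\sigma_0}(t)\sin(\omega t).$$

Its density is within a factor of two of $f_{\sigma_0}$, which gives (A3). For $t-1\le t'\le t\le2$, its hazard satisfies

$$|\lambda(t)-\lambda(t')|\lesssim e^t\{|t-t'|+A\min(1,\omega|t-t'|)\}\lesssim e^t|t-t'|^\gamma,$$

with absolute constants. This gives (A5).

The hazard bound in Step 1 gives (A4) whenever $|\mu|\le1$. On the complementary event, which has probability $o(1/n)$, redefine $C=\infty$. The output is thus within $o(1)$ of a mixture of samples from laws in $\mathcal P_\gamma$, each with $\beta_1=0$ and $\eta=0$.

*Step 5. Uniform input gives $\theta_*=\tau$.* Now $\Phi$ is uniform and independent of the covariates. Step 3 replaces all of $V$ by independent $N(0,\sigma^2)$ noise. Given $\Phi$, the law of $T$ is then (A.8) with shift zero and with $(F_\sigma,f_\sigma)$ in place of $(F_0,f_0)$.

Average over $\Phi$, using $E\cos^2=1/2$ and $E\sin=E\cos=E\sin\cos=0$. Conditionally on the covariates,

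$$P(Y>t)=S_\sigma(t)G_0(t),\qquad P(Y\in dt,\ \delta=1)=f_\sigma(t)G_0(t)\{1+AD(t)/2\}\,dt.$$

The cause-specific hazards of failure and of censoring are therefore

$$\lambda_\sigma(1+AD/2)\qquad\text{and}\qquad\lambda_G-\lambda_\sigma AD/2.$$

Conditionally independent times with these two hazards produce the same law of $(Y,\delta)$, as in Tsiatis (1975). The second hazard lies between $\lambda_G/2$ and $2\lambda_G$.

By the definition of $D$, the first hazard equals $\lambda_\sigma(t-\tau x_*)$ when $|t|\le3\log n$ and $|x_*|\le\log n$. Under either of these two failure hazards, the excluded values have probability $o(1/n)$. We may therefore replace the failure time by $\tau x_*+\epsilon$, with $\epsilon\sim F_\sigma$. As before, put $C=\infty$ when $|\mu|>1$. The output is within $o(1)$ of a sample from a law in $\mathcal P_1\subset\mathcal P_\gamma$ with $\theta_*=\tau$.

*Step 6. Conclusion.* Both limiting designs have $X\sim N(0,I_p)$ and an independent uniform $Z$. A test with the properties excluded by the theorem would reject with probability at most $1/3+o(1)$ on LWE input, and at least $2/3-o(1)$ on uniform input. Every large $d$ corresponds to some $n$, and $n$ and $p$ are polynomial in $d$. This contradicts (L). ∎
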